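# Condition Number-Free Gaussian Process Inference with Uniformly Sampled Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketch-and-project (SAP) with uniformly sampled blocks underlies some of the most scalable solvers for Gaussian process (GP) inference. Its known linear convergence rates, however, deteriorate with the smallest eigenvalue of the kernel system. We show that this dependence disappears for Matérn kernels of smoothness $\nu<1$, including the Laplace kernel. For any $n$ inputs, in any dimension, with any lengthscales and any noise variance $\lambda\ge0$, one step with blocksize $b$ removes in expectation a fraction $(b/n)^2/\mathrm{polylog}(n)$ of the squared error. The bound holds for the last iterate and in the full energy norm, and it is sharp up to the logarithmic factor. No such bound holds for determinantal sampling, or for any $\nu\ge1$. For smoother Matérn kernels we give a dimension-free rate whose exponent in $\lambda$ is sharp when $1<\nu<2$. In fixed dimension, we show that their dependence on $n/\lambda$ is subpolynomial.

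## 1 Introduction

Exact GP inference on $n$ observations requires solving linear systems with the dense matrix $K+\lambda I$. Kernel matrices have many tiny eigenvalues, and the noise variance $\lambda$ is often small. The usual convergence bounds for iterative methods then predict an enormous number of iterations.

SAP [12] often behaves much better than these bounds suggest. It repeatedly draws a block of observations and solves the corresponding subsystem. Rathore et al. [20] built the solver ADASAP on this iteration and ran it on more than $3\cdot10^8$ samples. To explain its robustness, they proved a condition number-free guarantee for SAP. That guarantee is sublinear and controls only the leading spectral components. It also needs polynomial spectral decay, tail averaging, and blocks drawn from a determinantal point process (DPP). Their implementation, by contrast, samples uniformly and returns the last iterate.

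This leaves a basic question. *Can plain SAP with uniform blocks converge linearly, on the whole space, at a rate that does not depend on conditioning?* We answer it for the Matérn family, with no assumption on the data. We make four contributions.

1. For $\nu<1$, uniform SAP reaches relative error $\epsilon$ in $(n/b)^2\,\mathrm{polylog}(n)\log(1/\epsilon)$ iterations on every dataset (Theorem 1). The condition number does not appear, even inside a logarithm.
2. The guarantee survives inexact block solves. Nesting uniform SAP inside itself then solves the system in $n^{2+o(1)}\log(1/\epsilon)$ time and $O(n)$ memory (Corollary 2).
3. For $\nu\ge1$ we prove a dimension-free rate of nearly $\lambda^{1-1/\nu}$. For fixed dimension and fixed $b/n$, we prove that $(n/\lambda)^{o(1)}\log(1/\epsilon)$ iterations suffice (Theorem 3).
4. We show that the factor $(b/n)^2$ and the threshold $\nu<1$ are both sharp, and that DPP sampling can be slower than uniform sampling by an unbounded factor (Proposition 4).

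## 2 GP Regression with Matérn Kernels

Let $x_1,\dots,x_n\in\mathbb R^d$ be the inputs, with $n\ge4$, and write $r_{ij}=\|x_i-x_j\|$. The Matérn kernel of smoothness $\nu>0$ is the Gaussian mixture

$$
k(x,x')=\int_0^\infty e^{-a\|x-x'\|^2}\,\mu(da),\qquad \mu(da)\propto a^{-\nu-1}e^{-\nu/(2a)}\,da, \tag{1}
$$

where $\mu$ is a probability measure. Its density is at most $C_\nu a^{-\nu-1}$ everywhere and at least $c_\nu a^{-\nu-1}$ for $a\ge1$. The case $\nu=1/2$ is the Laplace kernel $e^{-\|x-x'\|}$. Because the inputs are arbitrary, (1) also covers arbitrary coordinate-wise lengthscales.

Let $K$ be the kernel matrix and put $A=K+\lambda I$. If $\lambda=0$, we require distinct inputs, so $A$ is always positive definite. Under a zero-mean prior, observations $y$ give the posterior mean $m_n=k(\cdot,X)w_\star$, where $w_\star=A^{-1}y$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Any estimate $\hat m=k(\cdot,X)w$ satisfies

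$$
\sup_x|\hat m(x)-m_n(x)|^2\le\|\hat m-m_n\|_{\mathcal H}^2\le\|w-w_\star\|_A^2 .
$$

Posterior variances and pathwise posterior samples [26] need solves with the same matrix. All our guarantees hold for every right-hand side.

### 2.1 Drawbacks of spectral guarantees

The linear rate in [20] is governed by the smoothed condition number $\frac1b\sum_{i>b}\lambda_i(A)/\lambda_n(A)$. Suppose that $n/2$ distant sites are each observed twice. Then half of the eigenvalues of $A$ equal $\lambda$, and the other half exceed $1$. The smoothed condition number is therefore at least $1/\lambda$ for all $b\le n/4$. A guarantee for all datasets has to use the geometry of the kernel as well as its spectrum.

## 3 Uniform Sketch-and-Project for GP Inference

### 3.1 Sketch-and-project

Write $I_{\mathcal B}$ for the rows of the identity indexed by $\mathcal B\subseteq[n]$.

> **Algorithm 1: Uniform SAP for $Aw=y$.** Set $w_0=0$. For $t=0,1,\dots$:
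> 1. Draw $\mathcal B$ uniformly among the subsets of $[n]$ of size $b$.
> 2. Set $w_{t+1}=w_t+I_{\mathcal B}^TA_{\mathcal B\mathcal B}^{-1}(y-Aw_t)_{\mathcal B}$.

One iteration reads $b$ rows of $A$ and solves one $b\times b$ system. Its progress is measured by the following quantity.

**Definition (Block gap).** For $f\in\mathbb R^n$, let $\mathcal E_{\mathcal B}(f)=f_{\mathcal B}^TA_{\mathcal B\mathcal B}^{-1}f_{\mathcal B}$ and $\mathcal E(f)=f^TA^{-1}f$. The gap of a distribution over blocks is

$$
\mathrm{gap}=\min_{f\ne0}\ \frac{\mathbb E\,\mathcal E_{\mathcal B}(f)}{\mathcal E(f)} .
$$

Unless stated otherwise, the distribution is that of Algorithm 1.

Let $\Pi_{\mathcal B}$ be the orthogonal projection onto the range of $A^{1/2}I_{\mathcal B}^T$. Then $\mathcal E_{\mathcal B}(A^{1/2}z)=\|\Pi_{\mathcal B}z\|^2$, so $\mathrm{gap}=\lambda_{\min}(\mathbb E\,\Pi_{\mathcal B})$. The error $\Delta_t=A^{1/2}(w_t-w_\star)$ obeys $\Delta_{t+1}=(I-\Pi_{\mathcal B})\Delta_t$. As in [12], this gives

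$$
\mathbb E\|w_t-w_\star\|_A^2\le(1-\mathrm{gap})^t\,\|y\|_{A^{-1}}^2. \tag{2}
$$

Conversely, if $\Delta_0$ is a bottom eigenvector of $\mathbb E\,\Pi_{\mathcal B}$, then Jensen's inequality gives $\mathbb E\|\Delta_t\|^2\ge(1-\mathrm{gap})^{2t}\|\Delta_0\|^2$. The gap therefore determines the worst-case rate.

### 3.2 Linear convergence on every dataset

Let $p_j$ be the probability that a uniform block contains $j$ specified indices. In particular,

$$
p_2=\frac{b(b-1)}{n(n-1)}.
$$

Our main result says that the gap is never much smaller than $p_2$.

**Theorem 1.** *For each $\nu\in(0,1)$ there is a constant $C_\nu$ with the following property. Put $\Gamma=C_\nu(\ln n)^{\nu+1/(1-\nu)}$. For every dimension, all inputs, every $\lambda\ge0$ and every $2\le b\le n$, we have $\mathrm{gap}\ge p_2/\Gamma$. Consequently, the estimate $\hat m_t=k(\cdot,X)w_t$ from Algorithm 1 satisfies*

$$
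\mathbb E\|\hat m_t-m_n\|_{\mathcal H}^2\le\mathbb E\|w_t-w_\star\|_A^2\le\Big(1-\frac1\Gamma\cdot\frac{b(b-1)}{n(n-1)}\Big)^t\|y\|_{A^{-1}}^2 .
$$

Take the Laplace kernel and $b=n/100$, the blocksize used for the benchmarks in [20]. Then $O(\log^{5/2}n\,\log(1/\epsilon))$ iterations reduce the expected squared error by a factor $\epsilon$, and the implied constant is absolute. This includes noise-free interpolation at arbitrarily close points.

The factor $p_2$ has a simple source. If two inputs nearly coincide, SAP cannot resolve their difference until both land in one block. Theorem 1 shows that no arrangement of points, in any dimension, is worse than this by more than the factor $\Gamma$.

Each block system is itself a Matérn system, so it can be solved approximately by another run of Algorithm 1. The $(n/b)^2$ iterations are then offset by the quadratic cost of each smaller problem.

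**Corollary 2.** *In the setting of Theorem 1, let $\epsilon\in(0,1/2]$. Nested uniform SAP finds $w$ with $\mathbb E\|w-w_\star\|_A^2\le\epsilon\|w_\star\|_A^2$ using*

$$
n^2\,e^{O_\nu(\sqrt{\log n\log\log n})}\log(1/\epsilon)
$$

*arithmetic operations and kernel evaluations, and $O(n)$ working memory.*

**Remark.** The proof uses only the two density bounds stated after (1). It therefore also covers the kernels $e^{-\|x-x'\|^{2\nu}}$ with $0<\nu<1$, whose mixing measures are stable laws.

## 4 Smoother Kernels and Lower Bounds

### 4.1 Convergence for every Matérn kernel

**Theorem 3.** *Let $\nu\ge1$ and $0<\lambda\le1$. The following hold for all inputs.*

*(a) For every $s\in(0,1)$, every dimension and every $b\ge2$,*

$$
\mathrm{gap}\ge c_{\nu,s}\,\frac{\lambda^{1-s/\nu}\,p_2}{(\ln n)^{s+1/(1-s)}} .
$$

*(b) For every $d$ and $\delta>0$, there are $c,\eta>0$ depending only on $(\nu,d,\delta)$ such that, for all $b\ge\eta$,*

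$$
\mathrm{gap}\ge c\,(\lambda/n)^{\delta}\,(b/n)^{\eta}.
$$

Fix $b/n$ and take $s$ close to $1$. Up to logarithms in $n$, part (a) gives about $\lambda^{-1/3}$ iterations for Matérn-3/2 and $\lambda^{-3/5}$ for Matérn-5/2. Part (b) makes the exponent arbitrarily small in any fixed dimension.

### 4.2 What cannot be improved

**Proposition 4.** *Let $2\le b\le n/2$.*

*(a) For every $\nu>0$ there are inputs on a line such that, for all $\lambda>0$, uniform sampling has $\mathrm{gap}\le p_2+\lambda$. On the same inputs, the DPP that draws blocks of size $b$ with $\Pr[\mathcal B]\propto\det A_{\mathcal B\mathcal B}$ has $\mathrm{gap}\le5\lambda$.*

*(b) Let $\nu\ge1$, let $\lambda=0$ and let $n$ be even. For every $\delta>0$ there are inputs in $\mathbb R^n$ on which every distribution over blocks of size $b$ has $\mathrm{gap}\le\delta$.*

*(c) Let $1<\nu<2$, let $0<\lambda\le1$ and let $n$ be even. There are inputs in $\mathbb R^n$ on which every distribution over blocks of size $b$ has $\mathrm{gap}\le C_\nu\lambda^{1-1/\nu}\,b/n$.*

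Thus uniform SAP is condition number-free over all datasets and dimensions exactly when $\nu<1$. Part (a) also explains why an analysis through DPPs cannot prove Theorem 1. A DPP avoids near-duplicates, and those are the pairs that SAP most needs to see together.

### 4.3 Scope of the theory

Our results assume exact arithmetic. They allow any block solver that halves the expected squared energy error of its subproblem (Appendix B.4). They do not cover the fixed-rank Nyström approximation or the momentum in ADASAP. The exponent $\eta$ in Theorem 3(b) is very large, so that part is qualitative.

## 5 Conclusion

For rough Matérn kernels, the simplest form of SAP converges linearly at a rate set by $b/n$, up to logarithms in $n$. Ill-conditioning, dimension and the placement of the data play no further role. We leave open whether the logarithmic factor in Theorem 1 is necessary, and whether Theorem 3(b) holds with $\delta=0$.

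## Appendix A Related Work

### A.1 Sketch-and-project

Gower and Richtárik [12] identified $\lambda_{\min}(\mathbb E\,\Pi_{\mathcal B})$ as the rate of SAP. Bounds in terms of the spectrum are known for DPP blocks [18], for sub-Gaussian sketches [6], and for uniform blocks after a randomized Hadamard transform [8]. Block methods on the untransformed kernel matrix are studied in [21, 23, 24]. The linear rates in these works depend on the regularization or on the smallest eigenvalue.

The closest result to ours is the condition number-free sublinear rate of [20]. Dereziński and Dong [5] prove a sublinear last-iterate rate in a residual norm. We know of no earlier linear rate for uniform SAP that holds uniformly over datasets and noise levels.

### A.2 Solvers that exploit structure

Dereziński and Sidford [7] use recursive preconditioning to reach nearly quadratic time under an averaged conditioning assumption. Corollary 2 also recurses, but makes no such assumption.

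Sparse Cholesky methods [22] run in nearly linear time for homogeneously spread inputs, at a cost that grows exponentially with dimension. See [14] for recent work on Vecchia approximations. Faul, Goodsell and Powell [10] observed fast convergence in many dimensions for a solver built from local interpolants. These methods choose neighborhoods from the data, whereas Algorithm 1 chooses its blocks without looking at the data.

### A.3 Tools used in the proofs

Our matching inequality is in the spirit of the finiteness principles of Whitney extension theory [11], which bound a norm on a large set by norms on small subsets.

Our smoothing operator is the transition matrix of the square-root, or "pretty good", measurement of quantum information [13]. Lemma 7 is a case of [25, Theorem 4]. Lemma 8 is a form of the known near-optimality of that measurement [3, 17]. Combining Jackson and Bernstein inequalities is the classical route to multilevel norm estimates [19].

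Lemma 11 is the local-to-global argument for spectral independence [1, 2, 4], specialized to quadratic forms. The auxiliary model in Appendix B.5 resembles multi-resolution GP approximations [16].

## Appendix B Proofs of the Main Results

### B.1 Overview of the analysis

A *fractional matching* is a family of weights $\pi_e\ge0$ on the pairs $e\subset[n]$ such that $\sum_{e\ni i}\pi_e\le1$ for every $i$. The central step is to find one for which

$$
\mathcal E(f)\le\Gamma\sum_e\pi_e\,\mathcal E_e(f)\qquad\text{for all }f. \tag{3}
$$

In words, the energy of any residual is visible on pairs, and no observation is used too often. Appendix B.2 shows that (3) implies $\mathrm{gap}\ge p_2/\Gamma$ for any positive-definite matrix.

To prove (3), we split $f$ into pieces that are smooth at different scales. Each piece is charged to the corresponding Gaussian component in (1). Standard partitions of unity would introduce constants that grow with the dimension. Appendix B.3 avoids them by smoothing with the entrywise square of the square root of a Gaussian kernel matrix.

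Appendix B.4 deduces Theorem 1, Theorem 3(a) and Corollary 2. Appendix B.5 proves Theorem 3(b), and Appendix B.6 proves Proposition 4.

### B.2 From pairs to uniform blocks for positive-definite matrices

**Lemma 5 (Pairs control blocks).** *Suppose that (3) holds for a fractional matching $\pi$ and some $\Gamma\ge1$. Then $\mathrm{gap}\ge p_2/\Gamma$.*

*Proof.* Inequality (3) says that $S=\sum_e\pi_e\Pi_e\succeq I/\Gamma$. Fix a unit vector $z$. For each pair with $\pi_e>0$, put $z_e=\pi_e\Pi_eS^{-1}z$. Then

$$
\sum_ez_e=z,\qquad\sum_e\frac{\|z_e\|^2}{\pi_e}=z^TS^{-1}z\le\Gamma .
$$

Since $\pi_e\le1$, we have $\sum_e\|z_e\|^2\le\Gamma$. Cauchy–Schwarz and the matching constraint give

$$
\sum_i\Big\|\sum_{e\ni i}z_e\Big\|^2\le\sum_i\sum_{e\ni i}\frac{\|z_e\|^2}{\pi_e}\le2\Gamma .
$$

The vector $z_{\mathcal B}=\sum_{e\subseteq\mathcal B}z_e$ lies in the range of $\Pi_{\mathcal B}$ and has mean $p_2z$. For any two pairs $e,e'$,

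$$
\Pr[e\cup e'\subseteq\mathcal B]=p_4+(p_3-p_4)\,|e\cap e'|+(p_2-2p_3+p_4)\,\mathbf 1[e=e'] .
$$

All three coefficients are nonnegative. The last one is the probability that $\mathcal B$ contains two given indices and misses two others. Hence

$$
\mathbb E\|z_{\mathcal B}\|^2\le p_4+2\Gamma(p_3-p_4)+\Gamma(p_2-2p_3+p_4)\le\Gamma p_2 .
$$

Finally, $p_2^2=(\mathbb E\langle\Pi_{\mathcal B}z,z_{\mathcal B}\rangle)^2\le\Gamma p_2\,\mathbb E\|\Pi_{\mathcal B}z\|^2$. ∎

### B.3 The matching inequality

**Preliminaries and notation.** Put $L=\ln(en)$. For $a>0$, let $G_a$ be the matrix with entries $e^{-ar_{ij}^2}$. We use two Markov matrices at each scale $a$.

For the first, let $R$ be the positive-semidefinite square root of $G_{a/2}$. Define $P_a=R\circ R$, where $\circ$ is the entrywise product.

For the second, let $q_i$ be the density of $\mathcal N(x_i,\frac1{4a}I)$. Define

$$
T_a(i,j)=\int\frac{q_iq_j}{\sum_lq_l},\qquad
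\mathcal D_a(f)=f^T(I-T_a)f=\sum_{i<j}T_a(i,j)(f_i-f_j)^2 .
$$

The matrix $T_a$ is symmetric and stochastic. Gaussian integration gives

$$
\int\sqrt{q_iq_j}=e^{-ar_{ij}^2/2},\qquad\int\frac{q_iq_j}{q_l}=e^{4a\langle x_i-x_l,\,x_j-x_l\rangle}. \tag{4}
$$

Since $\sum_lq_l\ge\sqrt{q_iq_j}$, it follows that

$$
T_a(i,j)\le e^{-ar_{ij}^2/2}. \tag{5}
$$

The rest of this subsection proves the following result.

**Theorem 6 (Matching inequality).** *Let $s\in(0,1)$, $\tau\in(0,1]$ and $a_*=\tau^{-1/s}$. Put*

$$
H=\tau I+\int_1^{a_*}G_a\,a^{-s-1}\,da .
$$

*There is a fractional matching $\pi$ such that, for all $f$,*

$$
f^TH^{-1}f\le C_sL^{s+1/(1-s)}\Big(\|f\|^2+\sum_{i<j}\pi_{ij}\,\frac{(f_i-f_j)^2}{\tau+r_{ij}^{2s}}\Big).
$$

We first show that vectors smoothed by $P_a$ are cheap for the kernel $G_a$.

**Lemma 7 (Smoothing).** *The matrix $P_a$ is symmetric and stochastic. It satisfies $0\preceq P_a\preceq I$ and $P_a^2\preceq G_a$.*

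*Proof.* The rows of $R$ are unit vectors, so $P_a$ is stochastic and $P_a\preceq I$. The Schur product theorem gives $P_a\succeq0$. For any $w$, the vector $P_aw$ is the diagonal of $R\,\mathrm{diag}(w)R$. Therefore

$$
\|P_aw\|^2\le\|R\,\mathrm{diag}(w)R\|_F^2=w^T(G_{a/2}\circ G_{a/2})w=w^TG_aw. \qquad∎
$$

Next, the smoothing error is controlled by differences across nearby pairs.

**Lemma 8 (Jackson inequality).** *For all $f$, we have $\|f-P_af\|^2\le f^T(I-P_a)f\le\mathcal D_a(f)$.*

*Proof.* The first inequality follows from $0\preceq P_a\preceq I$. For the second, let $D=\mathrm{diag}(f)$. Then

$$
f^T(I-P_a)f=\tfrac12\sum_{i,j}R_{ij}^2(f_i-f_j)^2=\tfrac12\|RD-DR\|_F^2 .
$$

We claim that this is at most $\|RD-MR\|_F^2$ for every symmetric $M$. Work in an eigenbasis of $R$, with eigenvalues $\rho_j\ge0$. The claim follows by summing, over all $j$ and $l$, the identity

$$
(\rho_jD_{jl}-\rho_lM_{jl})^2+(\rho_lD_{jl}-\rho_jM_{jl})^2=(\rho_j-\rho_l)^2(D_{jl}^2+M_{jl}^2)+2\rho_j\rho_l(D_{jl}-M_{jl})^2 .
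$$

By (4), the columns $R_i$ of $R$ and the functions $\sqrt{q_i}$ have the same Gram matrix. So there is a linear isometry $V:\mathbb R^n\to L^2(\mathbb R^d)$ with $VR_i=\sqrt{q_i}$. Let $h=\sum_jf_jq_j/\sum_jq_j$, and take $M=V^*hV$, where $h$ acts by multiplication. Column $i$ of $RD-MR$ is then $V^*[(f_i-h)\sqrt{q_i}]$. Hence

$$
\|RD-MR\|_F^2\le\sum_i\int(f_i-h)^2q_i=\|f\|^2-f^TT_af. \qquad∎
$$

A vector smoothed at one scale has small differences at all much finer scales.

**Lemma 9 (Bernstein inequality).** *If $a'\ge2La$, then $\mathcal D_{a'}(P_ag)\le16L\,(a/a')\,\mathcal D_a(g)$ for all $g$.*

*Proof.* Let $m=P_ag$ and $D=\mathrm{diag}(g)$, so that $m_i=\langle R_i,DR_i\rangle$. The vector $\xi_i=(D-m_iI)R_i$ is orthogonal to $R_i$. By Lemmas 7 and 8,

$$
\sum_i\|\xi_i\|^2=g^T(I-P_a^2)g\le2g^T(I-P_a)g\le2\mathcal D_a(g). \tag{6}
$$

Because $D$ is symmetric,

$$
(m_i-m_j)\langle R_i,R_j\rangle=\langle\xi_j,R_i\rangle-\langle\xi_i,R_j\rangle .
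$$

We have $\langle R_i,R_j\rangle^2=e^{-ar_{ij}^2}$. Orthogonality then gives $\langle\xi_j,R_i\rangle^2\le(1-e^{-ar_{ij}^2})\|\xi_j\|^2$, and likewise with $i$ and $j$ exchanged. Thus

$$
(m_i-m_j)^2\le2(e^{ar_{ij}^2}-1)(\|\xi_i\|^2+\|\xi_j\|^2).
$$

Summing against $T_{a'}$ yields

$$
\mathcal D_{a'}(m)\le2\sum_i\|\xi_i\|^2\sum_jT_{a'}(i,j)(e^{ar_{ij}^2}-1). \tag{7}
$$

By (5), $\sum_jT_{a'}(i,j)e^{a'r_{ij}^2/2}\le n$. Jensen's inequality for the concave power $2a/a'\le1/L$ gives

$$
\sum_jT_{a'}(i,j)e^{ar_{ij}^2}\le n^{2a/a'}\le1+4La/a' .
$$

Substitute this and (6) into (7). ∎

The last lemma bounds how much one observation is used over all scales together. It is the reason that the spread of the inputs and the size of $\lambda$ never enter the rate.

**Lemma 10 (Total use of a point).** *For every $i$,*

$$
\sum_j\int_0^\infty(ar_{ij}^2)^s\,T_a(i,j)\,\frac{da}a\le C_sL^{1+s}\ln(2L).
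$$

*Proof.* Order the indices by distance from $x_i$, with $i$ first. For each $m\ge0$ with $2^m<n$, let $Z$ consist of the first $2^m$ indices, and let $\rho=\max_{l\in Z}r_{il}$. Let $S$ consist of the next $2^m$ indices, or of all remaining indices if there are fewer. There are at most $2L$ such shells $S$, so it suffices to bound each one by $C_sL^s\ln(2L)$.

Let $j\in S$ and $r=r_{ij}$. Then $r\ge\rho$, and we may assume $r>0$. For $l\in Z$ we have $\langle x_i-x_l,x_j-x_l\rangle\le\rho(r+\rho)\le2\rho r$. The arithmetic–harmonic mean inequality and (4) give

$$
T_a(i,j)\le\frac1{|Z|^2}\sum_{l\in Z}\int\frac{q_iq_j}{q_l}\le2^{-m}e^{8a\rho r}. \tag{8}
$$

Split the pairs $(j,a)$ into three classes.

- **$ar^2>2L$.** By (5), each $j$ contributes at most $\int_{2L}^\infty x^{s-1}e^{-x/2}dx\le2e^{-L}\le1/n$.
- **$ar^2\le2L$ and $a\rho r\le1$.** By (8), each $j$ contributes at most $e^82^{-m}(2L)^s/s$. There are at most $2^m$ indices $j$.
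- **$ar^2\le2L$ and $a\rho r>1$.** Here $1/(2L)<a\rho^2\le2L$. This range of $a$ does not depend on $j$, and it has measure $2\ln(2L)$ under $da/a$. Since $\sum_jT_a(i,j)=1$, the class contributes at most $2(2L)^s\ln(2L)$.

Adding the three contributions proves the bound for one shell. ∎

**Completing the proof of Theorem 6.** Let $\Lambda=(100L)^{1/(1-s)}$. If $a_*<\Lambda$, then $H^{-1}\preceq\Lambda^sI$ and we may take $\pi=0$. So assume $a_*\ge\Lambda$.

*Decomposition across scales.* Fix $\theta\in[0,1)$. Put $a_k=\Lambda^{k+\theta}$, and let $m$ be the largest integer with $a_m\le a_*$. Define

$$
g_0=f,\qquad g_{k+1}=g_k-P_{a_k}g_k,\qquad H_\theta=\tau I+\sum_{k=0}^ma_k^{-s}G_{a_k}.
$$

Then $f=\sum_{k=0}^mP_{a_k}g_k+g_{m+1}$. By Lemma 7, $H_\theta\succeq\tau I+\sum_ka_k^{-s}P_{a_k}^2$. Applying Cauchy–Schwarz to $\langle w,f\rangle$ for arbitrary $w$ therefore gives

$$
f^TH_\theta^{-1}f\le\sum_{k=0}^ma_k^s\|g_k\|^2+a_*^s\|g_{m+1}\|^2 .
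$$

Set $\alpha_k=(a_k^s\,\mathcal D_{a_k}(g_k))^{1/2}$ and $\beta_k=(a_k^s\,\mathcal D_{a_k}(f))^{1/2}$. Lemma 8 gives $a_k^s\|g_{k+1}\|^2\le\alpha_k^2$. Since $a_0\le\Lambda$ and $a_*\le\Lambda a_m$, we obtain

$$
f^TH_\theta^{-1}f\le\Lambda^s\Big(\|f\|^2+\sum_{k=0}^m\alpha_k^2\Big). \tag{9}
$$

*Replacing the residuals by $f$.* We have $g_k=f-\sum_{l<k}P_{a_l}g_l$, and $\mathcal D_a^{1/2}$ is a seminorm. Lemma 9 gives

$$
\alpha_k\le\beta_k+4\sqrt L\sum_{l<k}\Lambda^{-(1-s)(k-l)/2}\,\alpha_l .
$$

The convolution weights sum to at most $4\sqrt L/(10\sqrt L-1)\le1/2$. By Young's inequality, $\|\alpha\|_2\le\|\beta\|_2+\frac12\|\alpha\|_2$. Hence $\sum_k\alpha_k^2\le4\sum_k\beta_k^2$.

*Averaging over the offset.* Because $\ln\Lambda\ge1$,

$$
\int_0^1H_\theta\,d\theta=\tau I+\frac1{\ln\Lambda}\int_1^{a_*}G_a\,a^{-s-1}da\preceq H .
$$

Matrix inversion is operator convex and reverses order, so $H^{-1}\preceq\int_0^1H_\theta^{-1}d\theta$. Integrating (9) gives

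$$
f^TH^{-1}f\le\Lambda^s\Big(\|f\|^2+4\sum_{i<j}\omega_{ij}\frac{(f_i-f_j)^2}{\tau+r_{ij}^{2s}}\Big),\qquad
\omega_{ij}=\frac{\tau+r_{ij}^{2s}}{\ln\Lambda}\int_1^{a_*}T_a(i,j)\,a^{s-1}da .
$$

The term involving $\tau$ contributes at most $\tau a_*^s/s=1/s$ to each row sum of $\omega$. By Lemma 10 and $\ln\Lambda\ge\ln(2L)$, the other term contributes at most $C_sL^{1+s}$. So $\pi=\omega/(C_s'L^{1+s})$ is a fractional matching for a suitable $C_s'\ge1$. The theorem follows because $\Lambda^sL^{1+s}=O_s(L^{s+1/(1-s)})$. ∎

### B.4 Posterior mean inference for Matérn GPs

**Proof of Theorem 1 and Theorem 3(a).** First let $\lambda\le1$. We will choose $s$, $\tau$ and $\kappa\ge1$ such that

$$
A\succeq H/\kappa,\qquad A_{ii}+A_{jj}-2A_{ij}\le C(\tau+r_{ij}^{2s})\quad\text{for all }i\ne j. \tag{10}
$$

Suppose that (10) holds. For $w\neq0$ supported on $\{i,j\}$, we have $\mathcal E_{\{i,j\}}(f)\ge\langle w,f\rangle^2/w^TAw$. Taking $w=e_i$, $e_j$ and $e_i-e_j$, and using $A_{ii}\le2$, gives

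$$
f_i^2+f_j^2\le4\,\mathcal E_{\{i,j\}}(f),\qquad\frac{(f_i-f_j)^2}{\tau+r_{ij}^{2s}}\le C\,\mathcal E_{\{i,j\}}(f).
$$

Also, $\|f\|^2=\frac1{n-1}\sum_{i<j}(f_i^2+f_j^2)$. Theorem 6 therefore yields (3) for the fractional matching $\frac12(\pi_{ij}+\frac1{n-1})$, with $\Gamma=C'\kappa L^{s+1/(1-s)}$. Lemma 5 and (2) then give the stated bounds. It remains to verify (10).

*Case $\nu<1$.* Take $s=\nu$ and $\tau=\min\{1,\lambda_{\min}(A)\}$, so that $\tau\ge\lambda$. Since $A\succeq K$ and $A\succeq\tau I$, the lower density bound gives $A\succeq c_\nu H$. The upper density bound gives

$$
1-K_{ij}\le C_\nu\int_0^\infty\min\{1,ar_{ij}^2\}\,a^{-\nu-1}da=C_\nu'r_{ij}^{2\nu}.
$$

So (10) holds with $\kappa=O_\nu(1)$.

*Case $\nu\ge1$.* Given $s\in(0,1)$, take $\tau=\lambda^{s/\nu}\ge\lambda$, so that $a_*=\lambda^{-1/\nu}$. For $1\le a\le a_*$ we have $a^{-\nu}\ge\lambda^{1-s/\nu}a^{-s}$. Also $\lambda=\lambda^{1-s/\nu}\tau$. Hence $A\succeq c_\nu\lambda^{1-s/\nu}H$. From $1-e^{-x}\le x^s$ we get $1-K_{ij}\le r_{ij}^{2s}\int a^s\mu(da)$, and the integral is finite because $s<\nu$. So (10) holds with $\kappa=O_\nu(\lambda^{s/\nu-1})$.

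Finally, suppose that $\lambda>1$ in Theorem 1. Then $\mathcal E(f)\le\|f\|^2/\lambda$ and $f_i^2+f_j^2\le4\lambda\,\mathcal E_{\{i,j\}}(f)$. Thus (3) holds with $\pi_e=1/(n-1)$ and $\Gamma=4$. ∎

**Time complexity analysis.** Let $u$ be the exact block correction in Algorithm 1, so that $\|u\|_{A_{\mathcal B\mathcal B}}^2=\|\Pi_{\mathcal B}\Delta_t\|^2$. If we apply $\hat u$ instead, orthogonality gives

$$
\|\Delta_{t+1}\|^2=\|\Delta_t\|^2-\|\Pi_{\mathcal B}\Delta_t\|^2+\|\hat u-u\|_{A_{\mathcal B\mathcal B}}^2 .
$$

Call a solver *halving* if, on every right-hand side, its expected squared energy error is at most half the squared energy norm of the solution. With a halving block solver, (2) holds with $\mathrm{gap}/2$ in place of $\mathrm{gap}$.

*Proof of Corollary 2.* Fix $M\ge2$. We build a halving solver for each principal submatrix of $A$ by recursion on its size $m$. If $m\le4M$, solve directly. Otherwise, run Algorithm 1 with $b=\lfloor m/M\rfloor$ and solve the blocks recursively. By Theorem 1, $O(\Gamma M^2)$ iterations suffice.

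Computing a block residual costs $O(bm)$. The total cost $W(m)$ therefore satisfies

$$
W(m)\le C\Gamma M^2\big(W(b)+bm\big),\qquad\text{so}\qquad\frac{W(m)}{m^2}\le C\Gamma\Big(\frac{W(b)}{b^2}+M\Big).
$$

At the base, $W(m)/m^2=O(M)$. The depth is at most $\log_Mn$, which gives $W(n)\le n^2M(C'\Gamma)^{1+\log_Mn}$.

Choose $\ln M=\Theta(\sqrt{\log n\log\log n})$, and apply the solver to the current residual $\lceil\log_2(1/\epsilon)\rceil$ times. The active calls store $O(n+M^2)=O(n)$ numbers. ∎

### B.5 Smooth kernels in fixed dimension

We compare $A$ with a multiresolution covariance matrix that has only a bounded number of levels. For a positive-definite matrix $N$, write $\mathcal E^N_Y(g)=g_Y^TN_{YY}^{-1}g_Y$, and omit $Y$ when it is the full index set. Call $N$ *$\eta$-independent* if

$$
(N_{YY})^{-1}\preceq\eta\,\mathrm{diag}\big((N_{YY})^{-1}\big)\qquad\text{for every nonempty }Y.
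$$

**Lemma 11 (Random restriction).** *Let $N$ be an $\eta$-independent matrix of size $n'$, where $\eta$ is an integer. If $Y$ is a uniform subset of size $b\ge\eta$, then $\mathbb E\,\mathcal E^N_Y(g)\ge(b/(\eta n'))^\eta\,\mathcal E^N(g)$.*

*Proof.* Let $Y$ be any set of size $m$, and put $\Omega=(N_{YY})^{-1}$. The Schur complement formula gives $\mathcal E^N_Y(g)-\mathcal E^N_{Y\setminus i}(g)=(\Omega g_Y)_i^2/\Omega_{ii}$. Since $\Omega\,\mathrm{diag}(\Omega)^{-1}\Omega\preceq\eta\,\Omega$, these losses sum to at most $\eta\,\mathcal E^N_Y(g)$. Deleting a uniform element therefore keeps at least a fraction $1-\eta/m$ of the energy in expectation. Finally,

$$
\prod_{m=b+1}^{n'}\Big(1-\frac\eta m\Big)=\frac{\binom b\eta}{\binom{n'}\eta}\ge\Big(\frac{b}{\eta n'}\Big)^\eta. \qquad∎
$$

Diagonal matrices are $1$-independent, and direct sums preserve $\eta$-independence. Low-rank additions cost a bounded factor, whatever their magnitude.

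**Lemma 12 (Low-rank additions).** *If $N$ is $\eta$-independent and $S\succeq0$ has rank at most $q$, then $N+S$ is $2(q+1)\eta$-independent.*

*Proof.* The hypotheses pass to principal submatrices, so it suffices to treat the full index set. Put $\Omega=N^{-1}$. Then $\Omega'=(N+S)^{-1}$ equals $\Omega^{1/2}(I-Z)\Omega^{1/2}$ for some $0\preceq Z\prec I$ of rank at most $q$.

The unit vectors $\psi_i=\Omega^{1/2}e_i/\sqrt{\Omega_{ii}}$ satisfy $\sum_i\psi_i\psi_i^T\preceq\eta I$. Hence $\sum_i\psi_i^TZ\psi_i\le\eta q$. Since $\Omega'_{ii}=\Omega_{ii}(1-\psi_i^TZ\psi_i)$, at most $2\eta q$ indices have $\Omega'_{ii}<\Omega_{ii}/2$.

Now consider the unit vectors $\psi_i'=(I-Z)^{1/2}\Omega^{1/2}e_i/\sqrt{\Omega'_{ii}}$. The exceptional indices contribute at most $2\eta q\,I$ to $\sum_i\psi_i'\psi_i'^T$. The other indices contribute at most $2\eta I$. The Gram matrix of the $\psi_i'$ is $\Omega'$ scaled to unit diagonal, which proves the claim. ∎

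**Proof of Theorem 3(b).** Let $\sigma=\nu+d/2$ and $J=\lceil\sigma/(\nu\delta)\rceil$. All constants below depend only on $\nu$, $d$ and $J$. We use two standard facts.

First, $\mathcal H$ is the Sobolev space $H^\sigma(\mathbb R^d)$ with an equivalent norm [15]. Hence

$$
\mathcal E_{\mathcal B}(f)\asymp\min_F\Big\{\|F\|_{H^\sigma}^2+\frac1\lambda\sum_{i\in\mathcal B}(f_i-F(x_i))^2\Big\}. \tag{11}
$$

Second, the Bramble–Hilbert lemma [9], Sobolev embedding and scaling give the following. For $F\in H^\sigma$ and a cube $Q$ of side $h$, there is a polynomial $S$ of degree less than $\sigma$ such that

$$
\sup_Q|F-S|\le Ch^\nu|F|_{H^\sigma(Q)}. \tag{12}
$$

For fractional $\sigma$, the right side uses the Slobodeckij seminorm.

*The model.* Put $\rho=(n/\lambda)^{1/(2\nu J)}$ and $h_j=\rho^{-j}$ for $0\le j\le J$. Thus $h_J^{2\nu}=\lambda/n$. For $z\in\mathbb Z^d$, let $Q_{j,z}=h_j(z+[-1,1)^d)$.

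A *node* of level $j$ is a sequence $v=(z_0,\dots,z_j)$ such that $\bigcap_{l\le j}Q_{l,z_l}$ contains an input. Nodes of level $J$ are *leaves*. A *copy* of $i$ is a pair $(i,u)$, where $u$ is a leaf whose cubes all contain $x_i$. Each index has exactly $M=2^{d(J+1)}$ copies. Let $\tilde f$ take the value $f_i$ on every copy of $i$.

For a node $v$ of level $j$ and a polynomial $U$ of degree less than $\sigma$, let $\|U\|_v^2$ be $h_j^{-2\nu}$ times the mean of $U^2$ over $Q_{j,z_j}$. Give each node an independent random polynomial that is standard Gaussian in this norm. To the copy $(i,u)$, assign the sum at $x_i$ of the polynomials of all prefixes $v\le u$, plus independent noise of variance $\lambda$. Let $N$ be the covariance matrix of these values. For every set $Y$ of copies,

$$
\mathcal E^N_Y(\tilde f)=\min_{(U_v)}\Big\{\sum_v\|U_v\|_v^2+\frac1\lambda\sum_{(i,u)\in Y}\Big(f_i-\sum_{v\le u}U_v(x_i)\Big)^2\Big\}. \tag{13}
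$$

Let $q$ be the dimension of the polynomial space. The matrix $N$ arises from $\lambda I$ by $J+1$ rounds of direct sums and additions of rank at most $q$. By Lemma 12, it is $\eta$-independent with $\eta=(2q+2)^{J+1}$.

*First comparison.* We claim that

$$
\mathcal E(f)\le C\,\mathcal E^N(\tilde f). \tag{14}
$$

Choose a smooth $\chi\ge0$, supported in $(-1,1)^d$, with $\sum_z\chi(\cdot-z)=1$. For $v=(z_0,\dots,z_j)$, put $\Theta_v(x)=\prod_{l\le j}\chi(x/h_l-z_l)$. Take the minimizers $U_v$ in (13) for the set of all copies, and let $F=\sum_v\Theta_vU_v$.

At every input, $\Theta_v$ equals the sum of $\Theta_u$ over the leaves $u\ge v$, and the leaf weights sum to $1$. So $f_i-F(x_i)$ is a convex combination of the residuals in (13) at the copies of $i$. This bounds the second term in (11).

For the first term, let $F_j$ be the part of $F$ from level $j$, and let $B_j^2=\sum\|U_v\|_v^2$ over that level. The derivatives of $\Theta_vU_v$ of order $t\le\lceil\sigma\rceil$ are bounded by $Ch_j^{\nu-t}\|U_v\|_v$. The supports have volume $O(h_j^d)$ and overlap at most $M$ times. Hence $\|F_j\|_{H^t}\le Ch_j^{\sigma-t}B_j$ for $t=0$ and $t=\lceil\sigma\rceil$. Interpolation gives $\|F_j\|_{H^\sigma}\le CB_j$. Summing over $j$ proves (14).

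*Second comparison.* If $Y$ contains only copies of indices in $\mathcal B$, we claim that

$$
\mathcal E^N_Y(\tilde f)\le C\rho^{2\sigma}\,\mathcal E_{\mathcal B}(f). \tag{15}
$$

Let $F$ minimize (11). Apply (12) on the enlarged cube $Q^*_{j,z}=h_j(z+[-3,3]^d)$ to get a polynomial $S_{j,z}$. Put $\varepsilon_{j,z}=|F|_{H^\sigma(Q^*_{j,z})}$. These cubes have bounded overlap, so $\sum_z\varepsilon_{j,z}^2\le C\|F\|_{H^\sigma}^2$ for each $j$.

In (13), choose $U_v=S_{0,z_0}$ at level $0$, and $U_v=S_{j,z_j}-S_{j-1,z_{j-1}}$ at level $j\ge1$. By (12), level $0$ costs at most $C\|F\|_{H^\sigma}^2$. For $j\ge1$ we have $Q_{j,z_j}\subseteq Q^*_{j-1,z_{j-1}}$, so

$$
\|U_v\|_v^2\le C\big(\varepsilon_{j,z_j}^2+\rho^{2\nu}\varepsilon_{j-1,z_{j-1}}^2\big).
$$

A given $z_j$ occurs in $O(1)$ nodes of level $j$, and a given $z_{j-1}$ occurs in $O(\rho^d)$ of them. The polynomials therefore cost at most $C\rho^{2\sigma}\|F\|_{H^\sigma}^2$ in total.

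The sum along each leaf telescopes to $S_{J,z_J}$. So each squared residual in (13) is at most $2(f_i-F(x_i))^2+C(\lambda/n)\|F\|_{H^\sigma}^2$. Each index has $M$ copies, and (15) follows.

*Sampling.* Let $Y$ be a uniform set of $b$ out of the $nM$ copies. Its underlying indices form a set of size at most $b$ whose law is invariant under permutations of $[n]$. Adding uniformly chosen indices completes this set to a uniform block $\mathcal B$ of size $b$. Combining (15), Lemma 11 and (14) gives

$$
\mathbb E\,\mathcal E_{\mathcal B}(f)\ge c\rho^{-2\sigma}\Big(\frac b{\eta Mn}\Big)^\eta\mathcal E(f).
$$

Since $\rho^{2\sigma}\le(n/\lambda)^\delta$, the proof is complete. ∎

### B.6 Lower bounds

**Proof of Proposition 4(a).** Let $x_1=x_2$. Place the $n-1$ distinct sites on a line, so far apart that their kernel matrix dominates $I/2$. For $f=e_1-e_2$ we have $Af=\lambda f$, so $\mathcal E(f)=2/\lambda$. Unless $\mathcal B$ contains both $1$ and $2$, we have $A_{\mathcal B\mathcal B}\succeq I/2$ and $\mathcal E_{\mathcal B}(f)\le2$. Since $\mathcal E_{\mathcal B}\le\mathcal E$ always, every block distribution satisfies

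$$
\mathrm{gap}\le\Pr[\{1,2\}\subseteq\mathcal B]+\lambda .
$$

This proves the claim for uniform sampling.

For the DPP, let $\mathcal B\supseteq\{1,2\}$, put $\mathcal B'=\mathcal B\setminus\{2\}$, and let $j\notin\mathcal B$. Schur complements give

$$
\det A_{\mathcal B\mathcal B}\le2\lambda\det A_{\mathcal B'\mathcal B'},\qquad
\det A_{\mathcal B'\cup j,\,\mathcal B'\cup j}\ge\tfrac12\det A_{\mathcal B'\mathcal B'} .
$$

So $\Pr[\mathcal B]\le4\lambda\Pr[\mathcal B'\cup\{j\}]$. Sum this over $\mathcal B$ and over the $n-b$ choices of $j$. Each set on the right occurs at most $b-1$ times. Hence $\Pr[\{1,2\}\subseteq\mathcal B]\le4\lambda(b-1)/(n-b)\le4\lambda$. ∎

**Proof of Proposition 4(b) and (c).** Let $n=2m$ and $t\in(0,1]$. Take two regular simplices with $m$ vertices each and squared edge length $t$. Center both at the origin and place them in orthogonal subspaces. Vertices of different simplices are then at squared distance $t(1-1/m)$.

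Let $f$ equal $1$ on one simplex and $-1$ on the other. It is an eigenvector of $A$ with eigenvalue

$$
\alpha=\lambda+\int\big[1+(m-1)e^{-at}-me^{-at(1-1/m)}\big]\mu(da)\le\lambda+\int\min\{1,a^2t^2\}\,\mu(da).
$$

The inequality uses $e^{x/m}\ge1+x/m$ and $1-(1+x)e^{-x}\le\min\{1,x^2\}$.

Vectors that sum to zero on each simplex have eigenvalue $\beta=\lambda+\int(1-e^{-at})\mu(da)$. The all-ones vector has a larger eigenvalue. Thus $A\succeq\beta(I-ff^T/n)$, and every block of size $b$ satisfies $A_{\mathcal B\mathcal B}\succeq\beta(1-b/n)I$. Since $\mathcal E(f)=n/\alpha$, every such block has

$$
\frac{\mathcal E_{\mathcal B}(f)}{\mathcal E(f)}\le\frac b{n-b}\cdot\frac\alpha\beta .
$$

For (b), set $\lambda=0$ and let $t\to0$. If $\nu>1$, then $\mu$ has a finite mean, so $\alpha=o(t)$ by dominated convergence, while $\beta\ge c_\nu t$. If $\nu=1$, then $\alpha=O(t)$ and $\beta\ge ct\ln(1/t)$. In both cases $\alpha/\beta\to0$.

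For (c), the density bounds give $\alpha\le\lambda+C_\nu t^\nu$ and $\beta\ge c_\nu t$. Taking $t=\lambda^{1/\nu}$ proves the claim. ∎
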